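# Pricing Bermudan options without a grid - The sharp degree of a polynomial PDE penalty in the Brownian model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamdi and Marcus estimate Bermudan continuation values by least squares on a grid, with one implicit time step of the pricing equation as penalty, and they name the grid as the obstacle to high dimensions. It is shown here that a second obstacle remains when the grid is removed. The model is Brownian motion on \(\mathbb R^d\) with generator \(A\), the payoffs lie in \([0,1]\), and the exercise dates are \(1,\dots,N\), with \(N\ge2\) fixed. The penalty may be any residual \(q(A)c_0-p(A)c_1\), where \(p,q\) are real polynomials, \(\deg p\le\deg q=m\), and \(q\) has no zero in \((-\infty,0]\). If \(d>4m\), refining the grid for a fixed sample removes the influence of the data, whatever the smoothing parameter. If \(m=o(\sqrt d)\) and \(p(0)=q(0)\), the limiting exercise rule loses almost the whole value of some contract. The least degree for which the loss can be kept below \(\varepsilon\) on all contracts is
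\[
\Big(\frac{\log 3}{2\pi}+o(1)\Big)\sqrt{d\log(1/\varepsilon)},
\]
as \(d\to\infty\) and \(\varepsilon\to0\) with \(\log(1/\varepsilon)=o(d)\). In the same range, rational approximation of the heat semigroup in the maximum norm obeys this law with the constant \(\log(1+\sqrt2)/\pi\).

**Keywords:** Optimal stopping, Bermudan options, regularization, high dimension, rational approximation, lower bounds.

## 1 Introduction

Regression methods for Bermudan contracts, such as that of Longstaff and Schwartz [14], require a choice of basis functions. The price of a large basis was quantified by Glasserman and Yu [9], who gave lower bounds on the number of paths. In 2011, Hamdi and Marcus [12] proposed to avoid the choice. Their estimator has one free value in each cell of a grid, and it is regularized by the residual of the pricing equation, discretized with a single implicit step between exercise dates. They prove consistency when first the number of paths and then the number of cells tends to infinity. In one-dimensional experiments their prices are insensitive to the smoothing parameter. They regard the grid as the main drawback of the method, and suggest relaxing it in order to reach high dimensions.

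Regression with a PDE penalty has since been studied extensively, see e.g. [7]. Doumèche [8] obtains minimax rates when the equation holds only approximately. In these results the dimension is fixed and the error in the equation is given. In the Bermudan problem that error comes from the time step, and one may try to reduce it by a better time discretization.

This leads to the approximation of \(e^A\) by a rational function \(r(A)\). For a self-adjoint \(A\le0\) and the Hilbert space norm, the best error in degree \(m\) decays geometrically, as shown by Cody, Meinardus and Varga [6]. The exact rate \(9.289\ldots^{-m}\) is due to Gonchar and Rakhmanov [11], and the dimension plays no role in it. In Banach spaces, upper bounds follow from the theory of Brenner and Thomée [4] and from contour quadrature [15, 17]. In option pricing, implicit steps appear as Carr's randomization of the maturity [5]. Pricing errors, however, are measured for bounded payoffs and under the law of the assets, and the Hilbert space result does not control them uniformly in the dimension. To the author's knowledge, the necessary dependence of the degree on the dimension has not been determined before.

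This paper determines that dependence for Brownian motion on the whole space, including the leading constant. For a fixed number of equally spaced dates and payoffs in \([0,1]\), the degree needed for a loss of at most \(\varepsilon\) is an explicit multiple of \(\sqrt{d\log(1/\varepsilon)}\), throughout the range \(1\ll\log(1/\varepsilon)\ll d\). The lower bound allows arbitrary complex poles off the spectrum, and it needs no stability assumption. The results concern the limit in which the grid is refined for a fixed sample. They do not contradict the consistency theorem of [12], where the limits are taken in the other order.

The mechanism is that \(|W_t|^2/d\) reveals the time \(t\) up to an error of order \(d^{-1/2}\). On radial payoffs the heat semigroup therefore acts almost as a pure delay. Rank arguments for rational approximation of delays are classical, see Glover, Lam and Partington [10]. The trace argument in Section 3 is related to the inequalities of Borwein and Erdélyi [3] for shift invariant spaces. The upper bound starts from the Fourier series method of Laplace inversion [1]. The sharp constant comes from letting the length of the relevant time interval depend on the frequency, in both bounds.

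Section 2 fixes the setting. Section 3 identifies the grid-free limit of the estimator and gives a contract on which it fails. The main theorem is proved in Section 4, special cases are listed in Section 5, and Section 6 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Asset dynamics

Let \(W\) be a standard Brownian motion in \(\mathbb R^d\), started at the origin, under the pricing measure. In a nondegenerate Black-Scholes market with \(d\) risky assets, the discounted payoff at a given date is a function of the value of \(W\) at that date, and every function can arise. Hence \(W\) is taken as the state.

Write \(u(x)=|x|^2/d\). Radial functions are identified with functions of \(u\). The variable \(u(W_t)\) has mean \(t\) and variance \(2t^2/d\). For bounded \(t\), it deviates from \(t\) by a fixed amount with probability at most \(2e^{-cd}\), by the chi-square tail bound.

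### 2.2 Stopping times

Fix \(N\ge2\) and \(\kappa\ge0\). The exercise dates are \(t_k=\kappa+k-1\), \(1\le k\le N\). The schedule in the examples of [12] corresponds to \(\kappa=1\), after a change of the time unit.

A *contract* is a sequence of uniformly continuous discounted payoffs \(\Phi_1,\dots,\Phi_N:\mathbb R^d\to[0,1]\). With \(P_t\varphi(x)=\mathbb E\varphi(x+W_t)\), its Snell envelope is
\[
V_N=\Phi_N,\qquad f_k=P_1V_{k+1},\qquad V_k=\max\{\Phi_k,f_k\},
\]
and its price is \(V_0=\mathbb EV_1(W_\kappa)\). The expected payoff under a stopping time \(\hat\tau\) is denoted by \(V_{0,\hat\tau}\).

### 2.3 Differential operators

The generator is \(A=\frac12\sum_i\partial_i^2\). On radial functions,
\[
A\varphi=\varphi'+\frac{2u}{d}\varphi''. \tag{1}
\]
For \(\operatorname{Re}\tau>0\), let \(\gamma_\tau(x)=(2\pi\tau)^{-d/2}e^{-|x|^2/(2\tau)}\), and let \(P_\tau\) be convolution with \(\gamma_\tau\). Set \(\gamma_0=\delta_0\). Note that
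\[
|\gamma_\tau|=\big(|\tau|/\operatorname{Re}\tau\big)^{d/2}\,\gamma_{|\tau|^2/\operatorname{Re}\tau}. \tag{2}
\]

A *scheme of degree* \(m\ge1\) is a pair of real polynomials \(p,q\), with \(\deg p\le\deg q=m\), such that \(q\) has no zero in \((-\infty,0]\). It is denoted by \(r=p/q\). It replaces the equation \((\partial_t+A)g=0\) between two dates by the relation \(q(A)c_0=p(A)c_1\), where \(c_0\) is the earlier value. The choice in [12] is \(p=1\), \(q(z)=1-z\). Several implicit substeps, their Richardson extrapolations, and contour quadratures are also schemes.

For \(\zeta\notin(-\infty,0]\),
\[
(\zeta-A)^{-1}=\int e^{-\zeta\tau}P_\tau\,d\tau, \tag{3}
\]
along any ray from \(0\) on which \(\operatorname{Re}\tau>0\) and \(\operatorname{Re}\zeta\tau>0\). By partial fractions, \(r(A)\) is thus convolution with a finite radial signed measure \(K\), and \(q(A)K=p(A)\delta_0\).

If the equation is written in the asset prices, as in [12], then a change of variables turns its operator into \(A+b\cdot\nabla-\varrho\), with \(\varrho\ge0\) the interest rate. On discounted values that depend only on the coordinates orthogonal to \(b\), the scheme acts as \(e^{\varrho}r(A-\varrho)\). This is a scheme of the same degree, so the lower bounds below can be applied to it with \(d-1\) in place of \(d\).

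## 3 Pricing

### 3.1 The Hamdi-Marcus approach

Let \(A_h\) be the central difference approximation of \(A\) on \(h\mathbb Z^d\). Grid functions are extended to be constant on the Voronoi cells. Given data \(\{X_j,Y_j\}_{j=1}^M\) and the value \(c_1\) at the next date, let \(\hat f_{h,\alpha}\) minimize
\[
\sum_{j=1}^M\big(Y_j-c_0(X_j)\big)^2+\alpha\big\|q(A_h)c_0-p(A_h)c_1\big\|_{\ell^2}^2 \tag{4}
\]
over bounded grid functions \(c_0\). This is the estimator of [12], with a general scheme and with the grid extended to the whole space.

The first result identifies its limit as the grid is refined. The proof uses the familiar fact that spikes are cheap for a Sobolev penalty in high dimension (cf. [16]).

**Proposition 1.** *Assume that \(d>4m\), that the \(X_j\) are distinct, and that \(c_1\) is bounded and uniformly continuous. Then, for every \(t>0\),*
\[
\sup_{\alpha>0}\big\|\hat f_{h,\alpha}-r(A)c_1\big\|_{L^2(\gamma_t)}\to0\quad\text{as }h\to0 .
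\]

*Proof.* For each \(\zeta\notin(-\infty,0]\), the norm of \((\zeta-A_h)^{-1}\) on \(\ell^\infty\) is bounded uniformly in \(h\), see [2]. The same then holds for \(q(A_h)^{-1}\) and \(r(A_h)\). If \(c_1\) has bounded derivatives of all orders, then on the grid
\[
r(A_h)c_1-r(A)c_1=q(A_h)^{-1}\big[p(A_h)c_1-q(A_h)r(A)c_1\big]=O(h^2).
\]
By density, \(r(A_h)c_1\to r(A)c_1\) uniformly for the given \(c_1\).

The symbol of \(q(A_h)\) is at least \(q_*=\inf_{z\le0}|q(z)|>0\) in modulus. So (4) is finite exactly when \(v=c_0-r(A_h)c_1\in\ell^2\), and it has a unique minimizer. For small \(h\) the \(X_j\) lie in different cells. Let \(v_0\) equal \(Y_j-r(A_h)c_1(X_j)\) in the cell of \(X_j\), and zero elsewhere. This choice makes the first term of (4) vanish. Hence the minimizer satisfies, for every \(\alpha\),
\[
q_*^2\|v\|_{\ell^2}^2\le\|q(A_h)v\|_{\ell^2}^2\le\|q(A_h)v_0\|_{\ell^2}^2=O(h^{-4m}).
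\]
Therefore \(\int v^2dx=O(h^{d-4m})\to0\). \(\square\)

The *grid-free algorithm* is accordingly defined by
\[
\hat V_N=\Phi_N,\qquad \hat f_k=r(A)\hat V_{k+1},\qquad \hat V_k=\min\{1,\max\{\Phi_k,\hat f_k\}\}.
\]
Its exercise time \(\hat\tau\) is the first \(t_k\), \(k<N\), at which \(\hat f_k(W_{t_k})<\Phi_k(W_{t_k})\), and is \(t_N\) if there is none. For a convolution operator \(D\), put
\[
\|D\|=\sup_{|\varphi|\le1}\big(\mathbb E|D\varphi(W_\kappa)|^2\big)^{1/2}.
\]
The *estimation error* and the *pricing loss* of a scheme are
\[
e(r)=\|r(A)-P_1\|,\qquad \ell(r)=\sup_{\text{contracts}}\big(V_0-V_{0,\hat\tau}\big).
\]

**Lemma 1.** \(\ell(r)\le N^2e(r)\).

*Proof.* For \(t\ge\kappa\), the law of \(W_t\) is a mixture of translates of the law of \(W_\kappa\). Thus \(\mathbb E|(r(A)-P_1)\varphi(W_t)|\le e(r)\) whenever \(|\varphi|\le1\). Let \(e_k=\mathbb E|(\hat f_k-f_k)(W_{t_k})|\) and \(e_N=0\). Since \(|\hat V_k-V_k|\le|\hat f_k-f_k|\), it follows that \(e_k\le e(r)+e_{k+1}\).

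By backward induction, \(V_0-V_{0,\hat\tau}\) is the expected sum of \(|f_k-\Phi_k|\) over the dates \(t_k\le\hat\tau\) at which the decision is wrong. At such a date \(|f_k-\Phi_k|\le|f_k-\hat f_k|\). So the loss is at most \(\sum_ke_k\). \(\square\)

### 3.2 Example: a contract on which the rule fails

The following result shows that a scheme of degree \(o(\sqrt d)\) which preserves constants can lose essentially everything. It applies in particular to the penalty of [12].

**Proposition 2.** *There is a constant \(C\), depending only on \(\kappa\), with the following property. For every scheme of degree \(m\) with \(r(0)\le2\), there is a contract such that*
\[
V_0\ge1-C(m^2/d)^{1/3},\qquad V_{0,\hat\tau}\le C(m^2/d)^{1/3}.
\]

*Proof.* Put \(\delta=(m^2/d)^{1/3}\) and \(b=(md)^{-1/3}\), so that \(mb=1/(db^2)=\delta\). It may be assumed that \(\delta\) is small in terms of \(\kappa\). Let
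\[
\eta=\sqrt{\kappa+2/3}-\sqrt{\kappa+1/3},\qquad J=\lfloor\eta^2/(4b)\rfloor .
\]
For \(1\le j\le J\), let \(\nu_j\) be the law of \(W_{2jb}\) restricted to \(\{u\le\eta^2\}\), and let \(Z_j=\{|u-\kappa-1-2jb|<b\}\). These shells are disjoint. Define
\[
\varphi_0=\frac1J\sum_{j=1}^J\nu_j*I_{Z_j}.
\]
This function is radial, takes values in \([0,1]\), and vanishes on the ball \(B=\{u\le\kappa+1/3\}\). By Chebyshev's inequality, \(\mathbb E\varphi_0(W_{\kappa+1})\ge1-C\delta\).

Let \(\mathcal N\) be the space of smooth, integrable, radial solutions of \(q(A)g=0\) outside \(B\). For \(g\in\mathcal N\), each \(\nu_i*g\) is a radial solution on \(\{u>\kappa+2/3\}\). By (1), such solutions form a space of dimension \(2m\). Hence the matrix
\[
H_{ij}=\int_{Z_j}\nu_i*g
\]
has rank at most \(2m\). Its absolute row sums, and therefore the moduli of its eigenvalues, are at most \(\|g\|_1\). It follows that
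\[
\Big|\int g\varphi_0\Big|=\frac{|\operatorname{tr}H|}{J}\le\delta'\|g\|_1,\qquad \delta'=\frac{2m}J\le C\delta .
\]
By the Hahn-Banach theorem there is a radial \(\varphi_1\), vanishing on \(B\), such that \(|\varphi_1|\le\delta'\) and \(\varphi_0-\varphi_1\) annihilates \(\mathcal N\).

If \(w\) is smooth, radial and supported in \(B\), then the restriction of \(K*w\) to the exterior of \(B\) belongs to \(\mathcal N\). Thus \(r(A)(\varphi_0-\varphi_1)=0\) almost everywhere on \(B\). Convolution with a sufficiently narrow radial mollifier gives a uniformly continuous \(\varphi\) with
\[
-\delta'\le\varphi\le1+\delta',\qquad r(A)\varphi=0\ \text{ on }\{u\le\kappa+1/4\},\qquad \mathbb E\varphi(W_{\kappa+1})\ge1-C\delta .
\]

Take \(\Phi_1=2\delta'\), \(\Phi_2=(\varphi+\delta')/(1+2\delta')\), and all later payoffs zero. Waiting until \(t_2\) earns at least \(1-C\delta\). But \(\hat V_2=\Phi_2\), and on \(\{u\le\kappa+1/4\}\) one has \(\hat f_1=r(0)\delta'/(1+2\delta')<\Phi_1\). So the rule stops at \(t_1\) with probability at least \(1-C/d\), and it earns at most \(C\delta\). \(\square\)

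## 4 The degree of the penalty

Define
\[
\beta=\sqrt{1+2\kappa},\qquad \mu(\kappa)=\frac1\pi\operatorname{arsinh}\frac1\beta .
\]

**Theorem 1.** *Fix \(\kappa\ge0\) and \(N\ge2\). Let \(d\to\infty\) and \(\varepsilon\to0\), with \(\log(1/\varepsilon)=o(d)\). Then the least degree of a scheme with \(\ell(r)\le\varepsilon\), and the least degree of a scheme with \(e(r)\le\varepsilon\), are both*
\[
\big(\mu(\kappa)+o(1)\big)\sqrt{d\log(1/\varepsilon)} .
\]

Throughout this section \(L=L_d\) satisfies \(L\to\infty\) and \(L/d\to0\), and
\[
\Omega=\sqrt{dL},\qquad\text{so that}\qquad \Omega^2/d=L,\quad L/\Omega=\Omega/d\to0 .
\]
All estimates are for large \(d\), uniformly in the scheme. A quantity is called *exponentially small* if it is \(O(e^{-c\Omega})\) for some fixed \(c>0\). It remains so after multiplication by \(e^{O(L)}\) or by a power of \(\Omega\).

The constant enters as an area. The region
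\[
\mathcal R=\{(\xi,a):0<a<1,\ \xi^2(\beta^2+a^2)<1\}
\]
has area \(2\int_0^1(\beta^2+a^2)^{-1/2}da=2\pi\mu(\kappa)\). Here \(\Omega\xi\) will be a frequency and \(a\) a time.

Both proofs use the following filters. For a smooth, compactly supported \(\rho:\mathbb R\to[0,1]\) and a constant \(R\ge1\), let
\[
\chi(z)=(2\pi R\Omega)^{-1/2}\int\rho(\omega/\Omega)\,e^{-(z-\omega)^2/(2R\Omega)}\,d\omega . \tag{5}
\]
This function is entire. If \(D(\omega)\) is the distance from \(\omega\) to \(\Omega\operatorname{supp}\rho\), the Gaussian tail bound gives
\[
|\chi(\omega+iy)|\le\exp\frac{y^2-D(\omega)^2}{2R\Omega}. \tag{6}
\]
The same bound holds for \(\Omega\chi'/\|\rho'\|_\infty\).

### 4.1 The lower bound

The aim is to construct a payoff which the scheme values at exactly zero on a ball carrying nearly all the mass of \(W_\kappa\), although its true continuation value is not too small. Two lemmas are needed. The first concerns the radial eigenfunctions of \(A\). With \(n=d/2\), let
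\[
F(z)=\sum_{j\ge0}\frac{(nz)^j}{j!\,n(n+1)\cdots(n+j-1)} .
\]

**Lemma 2.** *For complex \(\zeta,z\) and \(\operatorname{Re}\tau>0\),*
\[
A\,F(\zeta u)=\zeta F(\zeta u),\qquad\int F(\zeta u)\gamma_\tau\,dx=e^{\zeta\tau},
\]
\[
|F(z)|^2\le F(4|z|),\qquad |F(z)|\le\exp\big(\operatorname{Re}z+|z|^2/d\big).
\]

*Proof.* The function \(F(\zeta u(x))\) is the average of \(\exp(\sqrt{2\zeta}\,e\cdot x)\) over unit vectors \(e\). This gives the two identities. Together with \(|F(z)|\le F(|z|)\) and Jensen's inequality, it also gives the first bound.

The product formula for the Bessel function of order \(n-1\) reads \(F(z)=\prod_j(1+s_jz)\), with all \(s_j>0\). The coefficients of \(z\) and \(z^2\) show that \(\sum s_j=1\) and \(\sum s_j^2=1/(n+1)\). The second bound now follows from \(|1+sz|^2\le\exp(2s\operatorname{Re}z+s^2|z|^2)\). \(\square\)

For a compactly supported function \(g\) on the line, write \(\tilde g(\zeta)=\int g(a)e^{a\zeta}da\).

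**Lemma 3.** *Let \(g\) be integrable and supported in \([0,T]\), \(T\le1\). Let \(q(\zeta)=\prod_{j=1}^m(\zeta-\zeta_j)\) with \(m\le\Omega\), and assume that \(\tilde g/q\) is entire. With \(Q=\prod_j(\Omega+|\zeta_j|)\),*
\[
Q\,|(\tilde g/q)(\zeta)|\le\|g\|_1\big(3e^2(1+|\zeta|/\Omega)\big)^{\Omega}\,e^{T\max\{\operatorname{Re}\zeta,0\}} .
\]

*Proof.* The function \(\tilde g(\zeta)/(\zeta-\zeta_j)\) is the transform of
\[
-\int_0^ae^{\zeta_j(s-a)}g(s)\,ds=\int_a^Te^{\zeta_j(s-a)}g(s)\,ds,\qquad0\le a\le T .
\]
The exponential has modulus at most one in the first integral if \(\operatorname{Re}\zeta_j\ge0\), and in the second otherwise. Division by \(m_+\) factors of the first kind and \(m_-\) of the second therefore multiplies the \(L^1\) norm by at most \(1/(m_+!\,m_-!)\le e^{2\Omega}\Omega^{-m_+-m_-}\).

Given \(\zeta\), divide in this way by the factors with \(|\zeta_j|\le2(\Omega+|\zeta|)\). For these, \(\Omega+|\zeta_j|\le3\Omega(1+|\zeta|/\Omega)\). For the other factors use \(|\zeta-\zeta_j|\ge(\Omega+|\zeta_j|)/3\). \(\square\)

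**Proposition 3.** *Let \(0<\mu<\mu(\kappa)\). For large \(d\), every scheme of degree \(m\le\mu\Omega\) satisfies \(\ell(r)>e^{-L}\).*

*Proof.* Take \(q\) monic, and note that \(m\le\Omega\).

*Step 1: a function whose transform is divisible by \(q\).* Choose \(\delta\in(0,1)\) such that the part of \(\mathcal R\) where \(a<1-\delta\) and \(\xi^2(\beta^2+a^2)<1-\delta\) has area greater than \(2\pi\mu\). Let \(\eta\in(0,1)\) be small. It is fixed in Step 5, in terms of \(\delta\) and \(\kappa\) only.

Lower Riemann sums give finitely many disjoint compact intervals \(I_l\subset(-1,1)\), of length at most \(\eta\) and with midpoints \(\xi_l\), and numbers \(T_l\in(0,1-\delta]\), such that
\[
\xi_l^2(\beta^2+T_l^2)\le1-\delta,\qquad\sum_l|I_l|T_l>2\pi\mu . \tag{7}
\]
Choose \(\eta'\in(0,\eta/10)\) so small that the intervals are at least \(5\eta'\) apart, that \(T_l'=T_l-2\eta'>0\), and that \(\sum|I_l|T_l'>2\pi\mu\).

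Let \(J=\lfloor\eta'^2\Omega/6\rfloor\). Let \(w_l\) be the indicator of \([\eta'/2,T_l-\eta'/2]\), convolved \(J\) times with the uniform density on \([-\eta'/(2J),\eta'/(2J)]\). Then \(w_l\) is supported in \([0,T_l]\), it equals one on an interval of length \(T_l'\), and \(|\tilde w_l(i\omega)|\le(\eta'\Omega/(3|\omega|))^J\). Consider
\[
g=\sum_lg_l,\qquad g_l(a)=w_l(a)\sum_{\omega\in\Omega I_l\cap(2\pi/T_l')\mathbb Z}b_{l,\omega}e^{-i\omega a}.
\]
The number of coefficients exceeds \(m\) and is at most \(\Omega\). They can therefore be chosen so that \(\tilde g/q\) is entire and \(\max|b_{l,\omega}|=1\). Then \(\sum_l\|g_l\|_1\le\Omega\). Outside the \(\eta'\Omega\)-neighbourhood of \(\Omega I_l\), the function \(\tilde g_l(i\omega)\) is exponentially small, both uniformly and in \(L^1\).

Let \(k\) be an index with a coefficient of modulus one. Since \(w_k=1\) on a full period, \(\|g_k\|_\infty\ge1\). Put \(\xi=\xi_k\), \(T=T_k\) and \(\lambda=2(1+\kappa)\xi^2L\). Let \(a_*\) maximize \(|g_k(a)|e^{-\lambda a}\), and put \(g_*=|g_k(a_*)|\). Then
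\[
g_*\ge e^{-\lambda},\qquad|g_k(a)|\le g_*e^{\lambda(a-a_*)}\quad\text{for all }a. \tag{8}
\]

*Step 2: the payoff.* Let \(\rho\) equal one within \(2\eta'\) of \(I_k\), and vanish at distances above \(3\eta'\). Define \(\chi\) by (5), with \(R\) to be chosen in this step. Put
\[
\kappa'=\frac{\kappa}{1+2i\kappa\xi\Omega/d}=\kappa-2i\kappa^2\xi\,\Omega/d+O(\Omega^2/d^2),
\]
\[
\Psi(u)=\frac1{2\pi}\int\chi(\omega)\,(\tilde g/q)(i\omega)\,e^{-i\omega(1+a_*+\kappa')}F(i\omega u)\,d\omega .
\]
By (6), Lemma 3 and \(|F(z)|\le e^{|z|}\), the function \(\Psi\) is entire. By Lemma 2, \(\varphi_0=q(A)\Psi\) is the same integral with \(\tilde g\) in place of \(\tilde g/q\).

Let \(b=\delta/4\) and \(Z=[\kappa,\kappa+2b]\cup[\kappa+3,\kappa+4]\). In this step the constants \(C\) do not depend on \(R\). It is claimed that, for complex \(u\) within \(b/4\) of \(Z\),
\[
Q|\Psi(u)|\le\exp\big(C\Omega-b^2R\Omega/4\big). \tag{9}
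\]

To see this, put \(\Lambda=bR\Omega\). Move the line \(\zeta=i\omega\) to \(\operatorname{Re}\zeta=\Lambda\) for the left part of \(Z\), and to \(\operatorname{Re}\zeta=-\Lambda\) for the right part. In the bounds of Lemmas 2 and 3 and in the factor \(e^{-\zeta(1+a_*+\kappa)}\), the terms proportional to \(\operatorname{Re}\zeta\) add up to at most \(-b\Lambda\). Indeed, in the two cases,
\[
(1-\delta)-(1+\kappa)+(\kappa+3b)=-b,\qquad(2+\kappa)-(\kappa+3-b/4)\le-b .
\]
The imaginary part of \(u\) contributes at most \(b|\omega|/4\). Furthermore,
\[
\Omega\log(1+|\zeta|/\Omega)+|\zeta||\kappa'-\kappa|\le C\Omega+b|\zeta|/50,\qquad D(\omega)^2\ge\omega^2/2-4\Omega^2.
\]
Hence the logarithm of \(Q\) times the modulus of the integrand is at most
\[
C\Omega-b\Lambda+\frac{\Lambda^2}{2R\Omega}+\frac{b|\omega|}4+\frac{b(\Lambda+|\omega|)}{50}+\frac{C(\Lambda^2+\omega^2)}d-\frac{\omega^2}{4R\Omega}.
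\]
Integration in \(\omega\) gives (9).

Choose a smooth \(\theta\), supported in \([\kappa+b,\kappa+4]\) and equal to one on \([\kappa+2b,\kappa+3]\), such that \(|\theta^{(j)}|\le(C\Omega)^j\) for \(j\le2\Omega\). It is obtained by convolving an indicator with \(\lceil2\Omega\rceil\) smooth bumps of width of order \(b/\Omega\) (cf. [13], Section 1.4). Define
\[
\varphi=q(A)(\theta\Psi).
\]
This is a smooth, compactly supported function on \(\mathbb R^d\). It equals \(\varphi_0\) for \(\kappa+2b\le u\le\kappa+3\), and
\[
r(A)\varphi=p(A)(\theta\Psi)=0\quad\text{on }\{u\le\kappa+b\}. \tag{10}
\]

By Cauchy's estimates and Leibniz' rule, \(Q|(\theta\Psi)^{(j)}|\) is bounded on \(Z\) by \((C\Omega)^j\) times the right side of (9), for \(j\le2m\). By (1),
\[
(Av)^{(j)}=(1+2j/d)v^{(j+1)}+(2u/d)v^{(j+2)}.
\]
Since \(\Omega/d\to0\), each factor \(A-\zeta_i\) of \(q(A)\) uses up two derivatives and multiplies such a family of bounds by at most \(C(\Omega+|\zeta_i|)\). Thus \(|\varphi|\le\exp(C\Omega-b^2R\Omega/4)\) on \(Z\). Now fix \(R\) so large that \(|\varphi|\le e^{-\Omega}\) on \(Z\).

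*Step 3: the size of the payoff.* Fix a real \(u\in[\kappa,\kappa+3]\), and put
\[
H(z)=e^{-iz(\kappa'-\kappa)}e^{-izu}F(izu),\qquad h(\sigma)=\frac1{2\pi}\int\chi(\omega)H(\omega)e^{i\omega\sigma}d\omega .
\]
Lemma 2 gives \(|H(z)|\le\exp\big(|z|^2u^2/d+\operatorname{Im}(z(\kappa'-\kappa))\big)\). In particular, \(H\) and \(H'\) are bounded by \(\exp(C(L+|z|^2/d))\) everywhere. For \(|z-\xi\Omega|\le3\eta\Omega\),
\[
|H(z)|\le e^E,\qquad E=\xi^2(u^2-2\kappa^2)L+C_\kappa\eta L,
\]
where \(C_\kappa\) denotes constants depending only on \(\kappa\). By Cauchy's estimate, \(|H'(z)|\le e^E/(\eta\Omega)\) for \(|z-\xi\Omega|\le2\eta\Omega\).

Let \(\Lambda'=L^{3/4}\Omega^{1/4}\), so that \(L=o(\Lambda')\) and \(\Lambda'^2/\Omega=o(L)\). On the lines \(\operatorname{Im}z=\pm\Lambda'\), the bound (6) gives
\[
\|\chi H\|_2\le\Omega^{1/2}e^{E+o(L)},\qquad\|(\chi H)'\|_2\le\Omega^{-1/2}e^{E+o(L)},
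\]
since the part where \(|\operatorname{Re}z-\xi\Omega|>\eta\Omega\) is exponentially small. By Carlson's inequality, the \(L^1\) norm of the Fourier transform of a function \(v\) is at most \(C(\|v\|_2\|v'\|_2)^{1/2}\). Applying this on both lines yields
\[
\int|h(\sigma)|e^{\Lambda'|\sigma|}d\sigma\le e^{E+o(L)}. \tag{11}
\]

In the integral for \(\varphi_0(u)\), replacing \(\tilde g\) by \(\tilde g_k\) causes an exponentially small error. Indeed, the other \(\tilde g_l\) are exponentially small within \(4\eta'\Omega\) of \(\Omega I_k\), and (6) applies elsewhere. With \(s=u-1-\kappa\), and up to such an error,
\[
\varphi_0(u)=\int g_k(a_*+\sigma-s)h(\sigma)\,d\sigma .
\]
By (8) and (11), this integral is at most \(g_*e^{E-\lambda s+o(L)}\) in modulus. The choice of \(\lambda\) gives
\[
E-\lambda s=\xi^2(\beta^2+s^2-\kappa^2)L+C_\kappa\eta L .
\]
If \(|s|\le T+\eta\), this is controlled by (7). If \(|s|>T+\eta\), only \(|\sigma|\ge\eta\) contributes. Then (11) gives the additional factor \(e^{-(\Lambda'-\lambda)\eta}\), which is smaller than \(e^{-CL}\) for every fixed \(C\). Together with the bound on \(Z\) and \(g_*\ge e^{-\lambda}\), this proves
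\[
\|\varphi\|_\infty\le g_*\exp\big((1-\delta-\xi^2\kappa^2+C_\kappa\eta+o(1))L\big). \tag{12}
\]

*Step 4: the true continuation value.* By Lemma 2 and Fubini's theorem,
\[
\int\varphi_0\,\gamma_{1+\kappa'}\,dx=\frac1{2\pi}\int\chi(\omega)\tilde g(i\omega)e^{-i\omega a_*}d\omega .
\]
As in Step 3, \(\tilde g\) may be replaced by \(\tilde g_k\). Moreover, \(1-\chi\) is exponentially small within \(\eta'\Omega\) of \(\Omega I_k\). By Fourier inversion, the integral is \(g_k(a_*)\) up to an exponentially small error.

By (2), \(|\gamma_{1+\kappa'}|\le e^{O(L)}\gamma_t\) for some \(t\to1+\kappa\). The set where \(u\notin[\kappa+2b,\kappa+3]\) has \(\gamma_t\)-measure at most \(e^{-cd}\). Lemma 2 gives \(\|F(i\omega u)\|_{L^2(\gamma_t)}\le e^{2t|\omega|}\), and hence \(\|\varphi_0\|_{L^2(\gamma_t)}\le e^{O(\Omega)}\). Since \(\Omega=o(d)\), the Cauchy-Schwarz inequality shows that this set makes an exponentially small contribution to the integral of \(\varphi_0\). The same holds for \(\varphi\), by the bound on \(Z\).

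Consequently,
\[
\Big|\int P_1\varphi\;\gamma_{\kappa'}\Big|=\Big|\int\varphi\,\gamma_{1+\kappa'}\Big|\ge g_*/2 .
\]
By (2), \(|\gamma_{\kappa'}|=(1+4\kappa^2\xi^2\Omega^2/d^2)^{d/4}\gamma_\kappa\le e^{\xi^2\kappa^2L}\gamma_\kappa\). This is also true for \(\kappa=0\). Therefore
\[
\mathbb E|P_1\varphi(W_\kappa)|\ge\tfrac12g_*e^{-\xi^2\kappa^2L}. \tag{13}
\]

*Step 5: the contract.* Fix \(\eta\) so that \(C_\kappa\eta\le\delta/2\) in (12). Replace \(\varphi\) by its real or its imaginary part, and normalize. By (12) and (13), this gives a real \(\varphi\) which satisfies (10) and
\[
|\varphi|\le1,\qquad\mathbb E|P_1\varphi(W_\kappa)|\ge e^{-(1-\delta/3)L}.
\]

Define two contracts by \(\Phi_2^\pm=(1\pm\varphi)/2\), with all later payoffs zero, and
\[
\Phi_1^\pm=\tfrac12\big(f_1^\pm+\bar f_1^\pm\big).
\]
Here \(f_1^\pm=P_1\Phi_2^\pm\), and \(\bar f_1^\pm\) is \(\hat f_1^\pm=r(A)\Phi_2^\pm\) truncated to \([0,1]\). Wherever \(f_1^\pm\ne\bar f_1^\pm\), the payoff \(\Phi_1^\pm\) lies strictly between \(f_1^\pm\) and \(\hat f_1^\pm\), so the decision is wrong. The two losses are therefore \(\frac12\mathbb E|(f_1^\pm-\bar f_1^\pm)(W_\kappa)|\).

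By (10), \(\bar f_1^+=\bar f_1^-\) on \(\{u\le\kappa+b\}\), while \(f_1^+-f_1^-=P_1\varphi\). The sum of the two losses is thus at least \(\frac12\big(e^{-(1-\delta/3)L}-e^{-cd}\big)\), which exceeds \(2e^{-L}\). \(\square\)

The contracts in Propositions 2 and 3 involve only one nontrivial regression, and the wrong decisions are made by strict inequalities. For \(\kappa>0\) and \(d>4m\), Proposition 1 therefore transfers these lower bounds to the rule computed from (4), in the limit \(h\to0\). This holds for any fixed number of paths and any choice of \(\alpha\), the rule being evaluated on an independent path.

### 4.2 Choosing \(r\)

Put \(v(t)=t^2+2\kappa t\), and note that
\[
v(1+s)=\beta^2+2(1+\kappa)s+s^2. \tag{14}
\]
The dimension enters the construction only through the following estimate.

**Lemma 4.** *For \(t>0\) and real \(y\), one has \(\|P_{t+iy}\|\le(1+y^2/v(t))^{d/4}\).*

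*Proof.* Let \(\tau=t+iy\). Then \(\mathbb E|P_\tau\varphi(W_\kappa)|^2\) is the integral of \(\varphi(x)\overline{\varphi(x')}\) against a product of \(d\) complex Gaussian kernels on \(\mathbb R^2\), each with covariance matrix
\[
\Sigma=\begin{pmatrix}\kappa+\tau&\kappa\\ \kappa&\kappa+\bar\tau\end{pmatrix}.
\]
Here \(\det\Sigma=v+y^2\) and \(\det\operatorname{Re}(\Sigma^{-1})=v/(v+y^2)^2\). The \(L^1\) norm of each kernel is thus \((\det\Sigma\cdot\det\operatorname{Re}(\Sigma^{-1}))^{-1/2}=(1+y^2/v)^{1/2}\). \(\square\)

**Proposition 4.** *Let \(\mu>\mu(\kappa)\). For large \(d\), there is a scheme of degree at most \(\mu\Omega\) with \(r(0)=1\) and \(e(r)\le e^{-(1-o(1))L}\).*

*Proof.* *Step 1: the scheme.* Upper Riemann sums for the area of \(\mathcal R\), with slightly overlapping intervals, give the following objects, independent of \(d\) and indexed by \(-J\le k\le J\).

1. Smooth functions \(\rho_k\ge0\), supported in compact intervals \(I_k\), with \(\rho_{-k}(\xi)=\rho_k(-\xi)\) and \(I_{-k}=-I_k\). Their sum \(\rho\) equals one on \([-1/\beta,1/\beta]\) and is nonincreasing on \([0,\infty)\).
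2. Periods \(T_k=T_{-k}>0\), with \(T_0>1\). For \(k\ge1\), the left endpoint \(\xi_k\) of \(I_k\) is positive, and \(\xi_k^2(\beta^2+T_k^2)\ge1\).
3. A margin \(0<\eta<\min_{k\ge1}\xi_k/4\), with \(\sum_k(|I_k|+2\eta)T_k<2\pi\mu\).

The interval \(I_0\) covers the range \(|\xi|\le(1+\beta^2)^{-1/2}\), over which \(\mathcal R\) has height one.

Put \(\xi_0=0\), \(\lambda_0=-L\), and \(\lambda_{\pm k}=2(1+\kappa)\xi_k^2L\) for \(k\ge1\). Define
\[
\psi_k(s)=e^{-\Omega s^2/2}\,\frac\Omega{2\pi}\int\rho_k(\xi)e^{i\Omega\xi s}d\xi .
\]
The Fourier transform of \(\psi_k\) is the function \(\chi_k\) given by (5), with \(\rho_k\) and \(R=1\). Poisson summation gives, for all complex \(\tau\),
\[
\sum_{l\in\mathbb Z}e^{\lambda_klT_k}\psi_k(\tau-1-lT_k)=\frac1{T_k}\sum_{\omega\in(2\pi/T_k)\mathbb Z}\chi_k(\omega-i\lambda_k)\,e^{(\lambda_k+i\omega)(\tau-1)}. \tag{15}
\]
On the right, retain the frequencies within \(\eta\Omega\) of \(\Omega I_k\), and call the resulting finite sum \(\nu_k(\tau)\). Define
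\[
r=\sum_kr_k,\qquad r_k(z)=\frac1{T_k}\sum_{\omega\text{ retained}}\chi_k(\omega-i\lambda_k)\,\frac{e^{-\lambda_k-i\omega}}{-\lambda_k-i\omega-z}.
\]
By symmetry \(r\) is real. Its poles have positive real part for \(k=0\), and are nonreal otherwise. By item 3 there are at most \(\mu\Omega\) of them.

The terms with \(k<0\) are the complex conjugates of those with \(k>0\). So only \(k\ge0\) is estimated below.

*Step 2: paths in complex time.* Let \(U=(\Omega/L)^{1/4}\to\infty\). For a fixed \(\xi\ge0\), let \(\Gamma_\xi\) be the path
\[
\tau=t+iy(t),\qquad y(t)=\frac{2\xi\Omega}d\,t\,(\min\{t,U\}+2\kappa),\qquad t>0 .
\]
Its slope tends to zero uniformly. Since \(y\le2\xi\Omega v(t)/d\), Lemma 4 gives \(\|P_\tau\|\le e^{\xi\Omega y/2}\) on the path.

For \(t\le U\), one has \(y=O(U^{-2})\) and \(\xi\Omega y=2\xi^2Lv(t)\). Hence, uniformly on this part of the path,
\[
e^{\Omega y^2/2-\xi\Omega y}\|P_\tau\|\le e^{-(1-o(1))\xi^2Lv(t)}. \tag{16}
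\]
For \(t\ge U\) the path follows a ray through the origin. By (3) and Cauchy's theorem,
\[
r_k(A)=\int_{\Gamma_{\xi_k}}\nu_k(\tau)P_\tau\,d\tau .
\]
The decay of each term, required for (3), is contained in the next estimate.

There are \(O(\Omega)\) retained terms, and their coefficients are at most \(e^{o(L)}\) by (6). For \(k\ge1\), their frequencies are at least \(3\xi_k\Omega/4\). For \(t\ge U\), each term of the integrand therefore has norm at most
\[
e^{o(L)}\exp(\lambda_kt-\xi_k\Omega y/4)\le e^{-cLUt}.
\]
For \(k=0\), each term has norm at most \(e^{o(L)-L(t-1)}\). Since \(LU/(L+\log\Omega)\to\infty\), the whole contribution of \(t\ge U\) is \(o(e^{-L})\).

For \(t\le U\), the discarded terms of (15) make an exponentially small contribution. This follows from (6), because for these terms \(D(\omega)\ge\eta\Omega\), while the other factors are at most \(e^{o(\Omega+|\omega|)}\). So on this part of the path, \(\nu_k\) may be replaced by the left side of (15).

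*Step 3: the terms with \(l\ne0\).* Two integrations by parts give
\[
|\psi_k(\sigma+iy)|\le\frac{C\Omega}{1+\Omega^2\sigma^2}\,e^{-\Omega\sigma^2/2+\Omega y^2/2-\xi_k\Omega y}, \tag{17}
\]
for \(y\ge0\) if \(k\ge1\), and for \(y=0\) if \(k=0\).

For \(k=0\), the terms with \(l\ge1\) contribute at most \(C\sum_{l\ge1}e^{-LlT_0}=O(e^{-L})\). The terms with \(l\le-1\) are centred at \(1+lT_0\le-(T_0-1)|l|\). Their total contribution on \(t>0\) is exponentially small, by (17).

For \(k\ge1\), put \(\sigma=t-1-lT_k\). By convexity, \(v(t)\ge v(1+lT_k)-C|l\sigma|\). Also \(CL|l\sigma|-\Omega\sigma^2/2\le o(L)\,l^2\). By (16), (17) and (14), the integral of the \(l\)-th term has norm at most
\[
C\exp\big(\lambda_klT_k-\xi_k^2Lv(1+lT_k)+o(L)l^2\big)=C\exp\big(-\xi_k^2L(\beta^2+l^2T_k^2)+o(L)l^2\big).
\]
By item 2, the sum over \(l\ne0\) is at most \(e^{-(1-o(1))L}\).

*Step 4: the terms with \(l=0\).* Move each path back to the segment \([0,U]\). Here and below, the vertical pieces at \(t=U\) are exponentially small because of the Gaussian factor. The sum over all \(k\) becomes
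\[
\int_0^Ue^{-\Omega s^2/2}\,\frac{\phi(s)-\phi(-s)}{2\pi is}\,P_\tau\,d\tau,\qquad s=\tau-1,\qquad\phi(s)=-\int_{1/\beta}^\infty\rho'(\xi)e^{i\Omega\xi s}d\xi .
\]
Move this integral to the mirror image of \(\Gamma_{1/\beta}\) in the real axis. Then move the term containing \(\phi(s)\) up to \(\Gamma_{1/\beta}\). Since \(\phi(0)=1\), the pole at \(\tau=1\) contributes exactly \(P_1\).

On \(\Gamma_{1/\beta}\), one has \(|\phi(s)|\le Ce^{-\Omega y/\beta}/(\Omega|s|)\) and \(|s|^2\ge c\big((t-1)^2+L^2/\Omega^2\big)\). By (16), \(v(1)=\beta^2\) and the convexity argument of Step 3, the integral remaining on this path has norm at most
\[
e^{-(1-o(1))L}\int\frac{dt}{\Omega\big((t-1)^2+L^2/\Omega^2\big)}\le e^{-(1-o(1))L}.
\]
The integral remaining on the lower path is bounded in the same way. This proves \(e(r)\le e^{-(1-o(1))L}\).

Finally, the constant payoff shows that \(|1-r(0)|\le e(r)\). Adding \(1-r(0)\) to \(r\) keeps the degree and at most doubles the error. \(\square\)

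*Proof of Theorem 1.* Proposition 3, with \(L=\log(1/(N^2\varepsilon))\), shows that schemes of degree at most \(\mu\sqrt{dL}\) have \(\ell(r)>N^2\varepsilon\), for any fixed \(\mu<\mu(\kappa)\). By Lemma 1 they also have \(e(r)>\varepsilon\).

Proposition 4, with \(L=(1+\delta)\log(1/\varepsilon)\) for a fixed \(\delta>0\), gives a scheme of degree at most \(\mu\sqrt{dL}\) with \(e(r)\le\varepsilon/N^2\), for any fixed \(\mu>\mu(\kappa)\). By Lemma 1 it has \(\ell(r)\le\varepsilon\). Let \(\mu\to\mu(\kappa)\) and \(\delta\to0\). \(\square\)

The order of growth at a fixed accuracy follows as well.

**Corollary 1.** *Fix \(\kappa\), \(N\) and \(\varepsilon\in(0,1)\). For large \(d\), the least degree \(m_d\) of a scheme with \(r(0)=1\) and \(\ell(r)\le\varepsilon\) lies between two positive constant multiples of \(\sqrt d\).*

*Proof.* The lower bound follows from Proposition 2. Suppose that \(m_d^2/d\to\infty\) along a subsequence. Choose \(L\to\infty\) so slowly that \(L=o(d)\) and \(L=o(m_d^2/d)\) along it. Proposition 4 and Lemma 1 then give a contradiction. \(\square\)

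## 5 Examples

### 5.1 Exercise dates \(1,\dots,N\)

Here \(\kappa=1\), and \(\operatorname{arsinh}(1/\sqrt3)=\frac12\log3\). Thus
\[
\mu(1)=\frac{\log3}{2\pi}\approx0.175 .
\]
Theorem 1 can be inverted. If \(m/\sqrt d\to\infty\) and \(m/d\to0\), then the infimum of the pricing loss over schemes of degree at most \(m\) is
\[
\exp\Big(-\Big(\frac{4\pi^2}{\log^23}+o(1)\Big)\frac{m^2}d\Big).
\]

### 5.2 The maximum norm

For \(\kappa=0\), the error \(e(r)\) is the total variation norm of \(K-\gamma_1\). This is the norm of \(r(A)-e^A\) as an operator on bounded functions. Since \(\operatorname{arsinh}1=\log(1+\sqrt2)\), in the same range of \(m\),
\[
\inf_{\deg r\le m}\big\|r(A)-e^A\big\|_{L^\infty(\mathbb R^d)\to L^\infty(\mathbb R^d)}=\exp\Big(-\Big(\frac{\pi^2}{\log^2(1+\sqrt2)}+o(1)\Big)\frac{m^2}d\Big).
\]
On \(L^2(\mathbb R^d)\), by contrast, the \(m\)-th root of the corresponding infimum tends to \(1/9.289\ldots\), and the infimum does not depend on \(d\) [11].

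## 6 Conclusions

Removing the grid from the method of [12] does not by itself give a method for high dimensions. In the grid-free limit on the whole space the data cease to matter, and the single implicit step can then lose almost the entire value of a contract. A better time discretization repairs this only if its degree grows at least like \(\sqrt d\). Theorem 1 gives the exact asymptotic requirement, and Proposition 4 gives explicit poles and weights which attain it.

The degree counts resolvent solves, and nothing is claimed about the cost of one such solve in dimension \(d\). The lower bounds are worst-case statements, proved with radial payoffs, and particular traded contracts may be much easier. They cover penalties built from polynomials in the generator. Penalties with other structure, such as coordinate splitting or coefficients adapted to the initial state, are not covered, nor are bounded grids of intermediate mesh. The sharp constant when \(\log(1/\varepsilon)\) is proportional to \(d\) remains open.
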